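# The Worth of a Permutation: Sharp Worst-Case Bounds for Predicting Trained Models from Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

ModelPred (Zeng et al., 2021) learns to predict the model trained on a subset of an $n$-point pool. It collects its examples by retraining on every prefix of $T$ random permutations. We determine the worst-case statistical value of these $nT$ retrainings up to constant factors. We assume that the test subset is a random prefix, that there are $2^K$ candidate predictors with $K\ge n$, and that $K,T\le e^{c_0n}$ for a small constant $c_0$. Let $k=\log K/\log(n/\log K)$. The worst-case generalization gap and the worst-case error of an exact fit have the respective orders

$$\min\Big\{1,\sqrt{\frac{K}{Tk}}\Big\}\qquad\text{and}\qquad \min\Big\{1,\frac{K}{T(k+\log(2+T/K))}\Big\}.$$

No choice of permutations improves the second rate. If the labels carry bounded adversarial solver errors, no learner using random permutations improves it either, even for strongly convex training problems predicted to accuracy of order $1/n$. With exact labels we prove the same for $T\ge K^2$, and to within a logarithmic factor otherwise. For polynomial $K$ and constant error, a whole permutation is therefore worth only $O(1)$ independent retrainings to ModelPred's fitting rule, in the worst case.

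## 1 Introduction

> *How much do we learn about a training algorithm by running it on all prefixes of a permutation? Does the answer depend on the size of the predictor? Would better permutations, or a better fitting rule, tell us more?*

These questions determine the cost of predicting trained models. Zeng et al. (2021) fit a network that maps a training subset to the parameters trained on it. They label all prefixes of random permutations, on the grounds that consecutive prefixes expose the effect of individual points. They report a slight empirical advantage over uniform sampling. Their theory concerns approximation, and they leave learnability open.

Classical bounds say little about this sampling scheme. With $2^K$ candidates and $N$ independent examples, the generalization gap is $O(\sqrt{K/N})$ and an exact fit has error $O(K/N)$. Treating each permutation as one example gives these bounds with $N=T$, although $nT$ retrainings were performed. Where the truth lies between these two values turns out to depend on the size of the predictor, through

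$$k=k(n,K):=\frac{\log K}{\log(n/\log K)}.$$

Up to constants, $k$ is the degree at which the number of multilinear monomials in $n$ variables reaches $K$. It is bounded when $K$ is polynomial in $n$, and it is linear in $n$ when $K$ is exponential.

We make four contributions. Each assumes that $n$ is large, $n\le K\le e^{c_0n}$, $T\le e^{c_0n}$, and the test subset is a random prefix.

**#1: An information bound for prefixes.** An output that carries $K$ nats about the permutations generalizes as if it had been computed from $Tk$ independent examples (Theorem 1). This gains a factor of order $k$ in sample size over the bound of Xu and Raginsky (2017) applied to whole permutations.

**#2: The worst-case generalization gap.** The gain cannot be increased. For bounded losses, both the gap and the excess risk of empirical risk minimization have worst-case order $\min\{1,\sqrt{K/(Tk)}\}$ (Theorem 2).

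**#3: The worst-case error of exact fits.** At error level $\varepsilon$, a permutation is worth $\Theta(k+\log(1/\varepsilon))$ independent examples. A single class gives the lower bound for every choice of permutations (Theorem 3).

**#4: Limits for all learners.** With adversarial solver errors of order $1/n$, the rate in #3 is minimax optimal, already for training problems that satisfy the strong convexity assumptions of Zeng et al. With exact labels it is optimal for $T\ge K^2$ (Theorem 4).

## 2 Approach

### 2.1 Preliminaries

Identify the pool with $[n]=\{1,\dots,n\}$. A *learning algorithm* $\mathcal A$ maps each $S\subseteq[n]$ to a parameter vector. The main example, for data points $z_1,\dots,z_n$, is

$$\mathcal A(S)=\arg\min_\theta\ \frac1{|S|}\sum_{i\in S}\ell(\theta;z_i)+\frac12\|\theta\|^2,\qquad \mathcal A(\emptyset)=0.\tag{1}$$

Write $\pi[:j]$ for the set of the first $j$ elements of a permutation $\pi$. We include the empty prefix, which needs no retraining. A uniformly random prefix of a uniformly random permutation has law

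$$\mu(S)=\frac1{(n+1)\binom n{|S|}}.$$

This is our test distribution. It is also the one Zeng et al. recommend for Shapley value estimation.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Throughout, the integers $n,K,T$ satisfy

$$n\ge n_0,\qquad n\le K\le e^{c_0n},\qquad 1\le T\le e^{c_0n},\tag{2}$$

where $c_0$ is a sufficiently small absolute constant and $n_0$ is a sufficiently large one.

### 2.2 Algorithm

**Offline Training.** Draw independent uniform permutations $\Pi=(\pi_1,\dots,\pi_T)$ and run $\mathcal A$ on all their prefixes. Then choose the candidate predictor with the smallest average loss on these examples. There are at most $2^K$ candidates, as is the case for a network stored in $K$ bits.

A predictor $h$ enters the analysis only through its loss function $f:2^{[n]}\to[0,1]$, for instance $f(S)=\min\{1,\|h(S)-\mathcal A(S)\|\}$. Every $f$ arises in this way for every $\mathcal A$, by taking $h=\mathcal A+fe_1$. The test and training risks are

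$$R(f)=\mathbb E_{S\sim\mu}f(S),\qquad \widehat R(f)=\frac1{T(n+1)}\sum_{t=1}^T\sum_{j=0}^nf(\pi_t[:j]).$$

**Problem Formulation.** We measure the sampling scheme by three worst-case quantities.

**Definition 1 (Worst-case errors).** Let $\mathcal F$ range over classes of at most $2^K$ functions $2^{[n]}\to[0,1]$. Let $\hat f$ minimize $\widehat R$ over $\mathcal F$, with any tie-breaking rule. Set

$$\begin{aligned}
\mathrm{Gap}&=\sup_{\mathcal F}\ \mathbb E\max_{f\in\mathcal F}|R(f)-\widehat R(f)|,\\
\mathrm{Excess}&=\sup_{\mathcal F}\ \big[\mathbb E R(\hat f)-\min_{f\in\mathcal F}R(f)\big],\\
\mathrm{Fit}&=\sup_{\mathcal F}\ \mathbb E\max\{R(f):f\in\mathcal F,\ \widehat R(f)=0\},
\end{aligned}$$

where an empty maximum is zero.

## 3 Characterization of the Value of a Permutation

A typical function of degree $k$ changes substantially once about $n/k$ points are added to its argument. A permutation therefore provides about $k$ distinct readings of it. On the other hand, functions of much smaller degree have too few coefficients to use up $K$ bits. Our first result turns these two observations into a bound for arbitrary predictors. All proofs are in Appendix A.

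Write $\mathrm{Hel}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

**Theorem 1.** *Assume (2). Let $W$ be a finite-valued, possibly randomized function of $\Pi$ with mutual information $I(W;\Pi)\le K$. Let $\widehat S$ be a uniformly chosen training prefix, and let $S\sim\mu$ be independent of $W$. Then*

$$\mathrm{Hel}^2\big(\mathrm{law}(W,\widehat S),\mathrm{law}(W,S)\big)\le\frac{136K}{Tk}.$$

*Consequently, for any $[0,1]$-valued functions $f_w$,*

$$\Big|\sqrt{\mathbb ER(f_W)}-\sqrt{\mathbb E\widehat R(f_W)}\Big|\le\sqrt{\frac{136K}{Tk}}.$$

Signs of random polynomials of degree $\Theta(k)$ show that this is tight.

**Theorem 2.** *Under (2),*

$$\mathrm{Gap}\asymp\mathrm{Excess}\asymp\min\Big\{1,\sqrt{\frac K{Tk}}\Big\}.$$

Exact fits benefit from a second effect. A permutation tends to leave a rare family of subsets quickly, so the visits to that family are spread over more permutations. Define

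$$\varepsilon_*=\min\Big\{1,\frac K{T\big(k+\log(2+T/K)\big)}\Big\}.$$

**Theorem 3.** *Under (2), $\mathrm{Fit}\asymp\varepsilon_*$. Moreover, there is a class of at most $2^K$ indicator functions, including the zero function, such that for every sequence of $T$ permutations some member has $\widehat R(f)=0$ and $R(f)\ge c\varepsilon_*$.*

We next allow any fitting rule. A *learner* knows a family $\mathcal H$ containing $\mathcal A$. It sees $\Pi$ and the labels, and it returns an arbitrary map $\widehat{\mathcal A}$, possibly at random. Since labels come from numerical solvers, we let them be inexact.

**Definition 2 ($\tau$-accurate labels).** Labels are $\tau$-accurate if the label of each prefix $S$ is within distance $\tau$ of $\mathcal A(S)$. The errors may depend on $\mathcal A$ and on the whole permutation being processed. The *failure probability* of a learner is $\Pr[\|\widehat{\mathcal A}(S)-\mathcal A(S)\|>2\tau]$, over training and an independent $S\sim\mu$.

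**Theorem 4.** *Assume (2). For every $\tau\ge0$ and every $\mathcal H$ with $|\mathcal H|\le2^K$, some learner has failure probability at most $C\varepsilon_*$ from $\tau$-accurate labels.*

*Conversely, let $\tau=c/n$ for a suitable constant $c$. For each statement below there is a family of at most $2^K$ algorithms of the form (1) for which it holds. Their losses are $\frac12$-strongly convex and $\frac32$-smooth, and satisfy $\|\partial_z\nabla_\theta\ell\|\le1$.*

*(a) Every learner has failure probability at least $c'\varepsilon_*$, for some member of the family and some $\tau$-accurate labels.*

*(b) Even with exact labels, every learner has failure probability at least $c'\min\{1,K/(T\log(2T))\}$ for some member of the family.*

*Here $c'>0$ is an absolute constant.*

The scale $1/n$ is the size of one point's effect on (1), which is the quantity that permutation sampling is meant to reveal. Part (b) matches the upper bound when $T\ge K^2$. For smaller $T$, exact labels and unrestricted learners, our bounds can differ by a factor $O(\log T)$. We do not determine the optimal rate in that case.

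## 4 Applications

*How many retrainings does the offline phase need?*

**Retraining Budget.** Within the range (2), inverting Theorems 2 and 3 gives the following worst-case numbers of retrainings for a small error $\varepsilon$.

| Goal | Independent subsets from $\mu$ | All prefixes of permutations |
|---|---|---|
| Excess risk $\varepsilon$ | $O(K/\varepsilon^2)$ | $\Theta\big(\frac nk\cdot\frac K{\varepsilon^2}\big)$ |
| Error $\varepsilon$ for exact fits | $O(K/\varepsilon)$ | $\Theta\big(\frac n{k+\log(1/\varepsilon)}\cdot\frac K\varepsilon\big)$ |

For $K=n^{O(1)}$ and constant $\varepsilon$, permutation sampling loses a factor of order $n$. This comparison counts every retraining equally, so it ignores savings from warm starts. It is also a worst-case statement, and does not contradict the experiments of Zeng et al.

*Can carefully designed permutations do better?*

**Design of Permutations.** To rule out every bad exact fit, the prefixes must meet the error set of every bad candidate. Theorem 3 thus solves a hitting problem for maximal chains of the Boolean lattice.

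**Corollary 5.** *Let $n\ge n_0$, $K\ge n$, $0<\varepsilon\le c$ and $K/\varepsilon\le e^{c_0n/2}$. Consider at most $2^K$ families of subsets, each of $\mu$-measure at least $\varepsilon$. In the worst case, the smallest number of maximal chains whose union meets every family is*

$$\Theta\Big(\frac K{\varepsilon(k+\log(1/\varepsilon))}\Big).$$

## 5 Related Work

**Predicting the Outcome of Training.** Ilyas et al. (2022) predict model outputs from independently sampled subsets. Zeng et al. (2021) predict parameters and use the sampling scheme studied here. Permutations are also standard in Shapley value estimation (Castro et al., 2009; Ghorbani and Zou, 2019), and Mitchell et al. (2022) study how to design them. Those works estimate $n$ prescribed averages, whereas we control a predictor selected after seeing the sample.

**Learning from Dependent Samples.** Aldous and Vazirani (1990) and Yu (1994) give guarantees in terms of mixing. Bshouty et al. (2005) show that random walks on the cube can help computationally, and Tu et al. (2024) analyze linear regression from many trajectories. We are not aware of an earlier sharp bound for prefixes. Here the value of a trajectory depends on the size of the class, so a mixing time alone cannot describe it.

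**Information and Functional Inequalities.** Conditioning on the learner's output is the method of Russo and Zou (2016), Xu and Raginsky (2017) and Bu et al. (2020). Lemma 1 is a discrete form of the relation between path entropy and Dirichlet forms (Donsker and Varadhan, 1975). It uses both time directions, as do Lyons and Zheng (1988). Lemma 2 is inspired by spectral proofs of coding bounds (Friedman and Tillich, 2005; Navon and Samorodnitsky, 2009). Lemma 3 adapts the measure–capacity form of the logarithmic Sobolev inequality (Barthe and Roberto, 2003). Our lower bounds apply standard random coding to the pure spin-glass field (Crisanti and Sommers, 1992).

**Chains in the Boolean Lattice.** The measure $\mu$ comes from the counting argument of Lubell (1966). Nagy and Patkós (2026) study how many maximal chains are needed to cover all shorter chains of a given length. Corollary 5 concerns hitting prescribed dense families instead.

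## 6 Conclusion

In the range (2), a permutation is worth $\Theta(\log K/\log(n/\log K))$ independent retrainings for worst-case generalization. It is worth an additional $\Theta(\log(1/\varepsilon))$ for exact fits. Strong convexity does not remove this limit when predictions must resolve single points and the solver is inexact at that scale.

Two questions remain. One is the logarithmic gap for exact labels when $T<K^2$. The other is which specific network classes make much better use of prefixes than the worst case allows.

## References

- D. Aldous and U. Vazirani. A Markovian extension of Valiant's learning model. *FOCS*, 1990.
- F. Barthe and C. Roberto. Sobolev inequalities for probability measures on the real line. *Studia Math.*, 2003.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- N. Bshouty, E. Mossel, R. O'Donnell and R. Servedio. Learning DNF from random walks. *JCSS*, 2005.
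- Y. Bu, S. Zou and V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE JSAIT*, 2020.
- J. Castro, D. Gómez and J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Comput. Oper. Res.*, 2009.
- A. Crisanti and H.-J. Sommers. The spherical p-spin interaction spin glass model: the statics. *Z. Phys. B*, 1992.
- P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
- M. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *CPAM*, 1975.
- J. Friedman and J.-P. Tillich. Generalized Alon–Boppana theorems and error-correcting codes. *SIAM J. Discrete Math.*, 2005.
- A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
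- A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc and A. Madry. Datamodels: Predicting predictions from training data. *ICML*, 2022.
- D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory*, 1966.
- T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- R. Mitchell, J. Cooper, E. Frank and G. Holmes. Sampling permutations for Shapley value estimation. *JMLR*, 2022.
- Z. L. Nagy and B. Patkós. Chain covers in the Boolean lattice. arXiv:2606.29385, 2026.
- M. Navon and A. Samorodnitsky. Linear programming bounds for codes via a covering argument. *Discrete Comput. Geom.*, 2009.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. *JMLR*, 2024.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
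- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.
- Y. Zeng, J. T. Wang, S. Chen, H. A. Just, R. Jin and R. Jia. ModelPred: A framework for predicting trained model from training data. arXiv:2111.12545, 2021.

## Appendix A: Proofs

With $x=n/\log K\ge1/c_0$, we have $n/k=x\log x$. Hence (2) gives

$$1\le k\le\log K\le\sqrt K,\qquad n/k\ge1/c_0,\qquad K\le(n/k)^k\le K^2.\tag{3}$$

We use the basic rules for entropy, Fano's inequality, and $\mathrm{Hel}^2\le\mathrm{KL}$. We also use Gaussian concentration and the Efron–Stein inequality (Boucheron et al., 2013).

### A.1 Theorem 1

**Theorem 1 (Restated).** *If $I(W;\Pi)\le K$, the laws of $(W,\widehat S)$ and $(W,S)$ have squared Hellinger distance at most $136K/(Tk)$.*

Let $\mu_p$ include each point independently with probability $p$, so that $\mu=\int_0^1\mu_p\,dp$. The functions

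$$\chi_A(S)=\prod_{i\in A}\frac{\mathbf 1_{i\in S}-p}{\sqrt{p(1-p)}}$$

form an orthonormal basis of $L^2(\mu_p)$. For a function $g$ with coefficients $\hat g(A)$ in this basis, put

$$V_p(g)=\sum_i\mathbb E_{\mu_p}\big(g(S\cup\{i\})-g(S\setminus\{i\})\big)^2=\frac1{p(1-p)}\sum_A|A|\,\hat g(A)^2.$$

Generating a uniform permutation from independent uniform arrival times shows that

$$V(g):=\int_0^1V_p(g)\,dp=\mathbb E_\pi\sum_{j=1}^n\big(g(\pi[:j])-g(\pi[:j-1])\big)^2.$$

Let $P$ be the uniform law on permutations. The *prefix density* of another law $Q$ is

$$q(S)=\binom n{|S|}\,Q\big(\pi[:|S|]=S\big).$$

It has mean one on the sets of each size, and hence under every $\mu_p$.

**Lemma 1.** $V(\sqrt q)\le4\,\mathrm{KL}(Q\|P)$.

*Proof.* Write $S_j=\pi[:j]$. Let $r_j$ be the density of $(S_{j-1},S_j)$ under $Q$ relative to its law under $P$. Under $P$ the sequence $(S_j)$ is Markov. The chain rule and convexity of relative entropy give

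$$\mathrm{KL}(Q\|P)\ge\sum_j\mathbb E_P\Big[r_j\log\frac{r_j}{q(S_{j-1})}\Big]\ge\sum_j\mathbb E_P\Big(\sqrt{r_j}-\sqrt{q(S_{j-1})}\Big)^2.$$

The second inequality holds because $r_j$ and $q(S_{j-1})$ are both probability densities on pairs. The reversed sequence is also Markov under $P$, so the same bound holds with $q(S_j)$ in place of $q(S_{j-1})$. Combine the two bounds using $(a-b)^2\le2(a-r)^2+2(b-r)^2$. ∎

The next lemma says that a density is close to $1$ if its square root has nearly low degree and its low-degree moments are nearly correct.

**Lemma 2.** *Fix $p\in(0,1)$ and an integer $d\ge0$, and let $\chi=(\chi_A)_{|A|\le d}$. Suppose $g\ge0$ and $\mathbb E_{\mu_p}g^2=1$. Put*

$$\delta=\sum_{|A|>d}\hat g(A)^2,\qquad\eta=\big\|\mathbb E_{\mu_p}[g^2\chi\chi^\top]-I\big\|_{\rm op}.$$

*Then $\|g-1\|_{L^2(\mu_p)}\le2\sqrt\delta+2\eta$.*

*Proof.* Let $u$ be the projection of $g$ onto degrees at most $d$, and let $\Delta=\|g-1\|$. Then $\mathbb E[ug]=\mathbb Eu^2=1-\delta$, $\|u-1\|\le\Delta$ and $\|u+1\|\le2$. Since $\mathbb E(g^2-1)=0$,

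$$\mathbb E(ug-1)^2=\delta+\mathbb E\big[(u-1)(u+1)(g^2-1)\big]\le\delta+2\eta\Delta.$$

Dividing the identity $(g-1)(g+1)=(ug-1)+g(g-u)$ by $g+1$ gives $|g-1|\le|ug-1|+|g-u|$. Therefore $\Delta\le\sqrt{\delta+2\eta\Delta}+\sqrt\delta$.

If $\Delta\le\sqrt\delta$ we are done. Otherwise, subtracting $\sqrt\delta$ and squaring gives $\Delta^2-2\Delta\sqrt\delta\le2\eta\Delta$. ∎

*Proof of Theorem 1.* Let $Q_w$ be the law of a uniformly chosen member of $\Pi$ given $W=w$. Let $g_w$ be the square root of its prefix density. Given $W=w$, the density of $\widehat S$ relative to $\mu$ is $g_w^2$. The quantity to be bounded is therefore

$$\mathrm{Hel}^2=\mathbb E_W\int_0^1\|g_W-1\|^2_{L^2(\mu_p)}\,dp.$$

For each $p$, apply Lemma 2 to $g_w$ with $d=\lfloor kp(1-p)/4\rfloor$. Call the resulting quantities $\delta_{w,p}$ and $\eta_{w,p}$.

*High degrees.* By convexity and the independence of the permutations,

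$$\mathbb E\,\mathrm{KL}(Q_W\|P)\le\frac1T\sum_tI(W;\pi_t)\le\frac KT.$$

Also $\delta_{w,p}\le p(1-p)V_p(g_w)/(d+1)\le4V_p(g_w)/k$. Lemma 1 now gives

$$\mathbb E\int_0^1\delta_{W,p}\,dp\le\frac{16K}{Tk}.\tag{4}$$

*Low degrees.* We have $d\le k/16$. Since $x\log(1/x)\le1/e$, we also have $(p(1-p))^{-d}\le e^{k/8}$. By (3), every $S$ satisfies

$$\|\chi(S)\|^2\le(16en/k)^{k/16}e^{k/8}\le(n/k)^{k/8}\le K^{1/4}.$$

Define

$$\Sigma(\pi)=\sum_{j=0}^n\binom njp^j(1-p)^{n-j}\,\chi(\pi[:j])\,\chi(\pi[:j])^\top.$$

This matrix has Frobenius norm at most $K^{1/4}$. Its mean is $I$ under $P$, and $\mathbb E_{\mu_p}[g_w^2\chi\chi^\top]$ under $Q_w$. Conditional Jensen and independence give

$$\mathbb E\,\eta_{W,p}^2\le\mathbb E\Big\|\frac1T\sum_t\Sigma(\pi_t)-I\Big\|_F^2\le\frac{\sqrt K}T\le\frac K{Tk}.\tag{5}$$

Lemma 2 bounds the integrand by $8\delta_{W,p}+8\eta_{W,p}^2$. So (4) and (5) give $\mathrm{Hel}^2\le136K/(Tk)$.

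For the statement about risks, multiply the square roots of both joint laws by $\sqrt{f_w(S)}\le1$ and apply the triangle inequality in $\ell_2$. ∎

### A.2 Upper Bounds in Theorems 2–4

Apply Theorem 1 with $W$ maximizing $R-\widehat R$ over $\mathcal F\cup\{1-f:f\in\mathcal F\}$. Its entropy is at most $(K+1)\log2\le K$. This gives $\mathrm{Gap}\le2\sqrt{136K/(Tk)}$. Also $\mathrm{Excess}\le2\,\mathrm{Gap}$, and all three quantities in Definition 1 are at most $1$.

Next let $W$ be a worst exact fit, or the zero function if there is none. Theorem 1 gives

$$\mathrm{Fit}\le\frac{136K}{Tk}.\tag{6}$$

The logarithmic gain comes from the following lemma.

**Lemma 3.** *If a uniform permutation has a prefix in $\mathcal B\subseteq2^{[n]}$ with probability $\alpha\in(0,1/2]$, then $\mu(\mathcal B)\le6\alpha/\log(1/\alpha)$.*

*Proof.* Let $Q$ be $P$ conditioned on avoiding $\mathcal B$, so that $\mathrm{KL}(Q\|P)=-\log(1-\alpha)\le2\alpha$. Let $q$ be its prefix density and put $u=1-\sqrt q$. Then $u=1$ on $\mathcal B$. Lemma 1 gives $V(u)\le8\alpha$, and data processing gives $\mathbb E_{\mu_p}u^2\le2\alpha$. Also $\mu_p(\mathcal B)\le\alpha$.

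The logarithmic Sobolev inequality for $\mu_p$ (Diaconis and Saloff-Coste, 1996) states that

$$\mathrm{Ent}_{\mu_p}(u^2)\le p(1-p)\frac{\log p-\log(1-p)}{2p-1}\,V_p(u)\le\tfrac12V_p(u),$$

where $\mathrm{Ent}(v)=\mathbb E[v\log v]-\mathbb Ev\log\mathbb Ev$. Apply the variational inequality $\mathbb E[u^2\varphi]\le\mathrm{Ent}(u^2)+\mathbb Eu^2\cdot\log\mathbb Ee^\varphi$ with $\varphi=\log(1/\alpha)\mathbf 1_{\mathcal B}$. Since $\mathbb E_{\mu_p}e^\varphi\le2$, we obtain

$$\mu_p(\mathcal B)\log(1/\alpha)\le\tfrac12V_p(u)+2\alpha.$$

Integrating over $p$ finishes the proof. ∎

Suppose $T\ge4K$. If a permutation meets the support of $f$ with probability above $2K/T$, then $\Pr[\widehat R(f)=0]\le e^{-2K}$. A union bound over these $f$, and Lemma 3 for the others, give

$$\mathrm{Fit}\le\frac{12K}{T\log(T/2K)}+e^{-K}\le\frac{CK}{T\log(2+T/K)}.$$

The last step uses $T\le e^{c_0K}$. Together with (6), this proves $\mathrm{Fit}\le C\varepsilon_*$. For $T<4K$, (6) alone suffices.

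For Theorem 4, return any $h\in\mathcal H$ that is within $\tau$ of all the labels. The function $\mathbf 1[\|h-\mathcal A\|>2\tau]$ vanishes on every training prefix, so the failure probability is at most $\mathrm{Fit}$. ∎

### A.3 Features for the Lower Bounds

Fix an odd integer $s\in[8k,10k]$. Let $U$ be a ground set of size $m\in[n/2,n]$. Call $S\subseteq U$ *central* if $m/4\le|S|\le3m/4$. For central $S$, define the unit vectors

$$v(S)=\frac{\mathbf 1_S-(|S|/m)\mathbf 1_U}{\sqrt{|S|(m-|S|)/m}},\qquad\phi(S)=v(S)^{\otimes s}.$$

Put $\phi(S)=0$ for the other sets. Since $s$ is odd, $\phi(U\setminus S)=-\phi(S)$.

**Lemma 4.** *(i) For central sets $S\subseteq S'$ of sizes $j\le j'$,*

$$\langle\phi(S),\phi(S')\rangle=e^{-s(\vartheta_{j'}-\vartheta_j)},\qquad\text{where }\vartheta_j=\tfrac12\log\frac j{m-j}.$$

*Moreover, $2(j'-j)/m\le\vartheta_{j'}-\vartheta_j\le3(j'-j)/m$.*

*(ii) Every law $\nu$ on central sets that is invariant under permutations of $U$ satisfies $\|\mathbb E_\nu\phi\phi^\top\|_{\rm op}\le K^{-2}$.*

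*Proof.* For any central sets of sizes $j$ and $j'$,

$$\langle v(S),v(S')\rangle=\frac{|S\cap S'|-jj'/m}{\sqrt{j(m-j)j'(m-j')}\,/m}.$$

For nested sets this equals $\sqrt{j(m-j')/(j'(m-j))}$. The derivative of $\vartheta_j$ in $j$ is $m/(2j(m-j))$, which lies in $[2/m,3/m]$. This proves (i).

For (ii), draw $S,S'$ independently from $\nu$ and condition on their sizes. The denominator above is at least $3m/16$. By Hoeffding's (1963) bound for sampling without replacement, the numerator $X$ satisfies $\Pr[|X|\ge x]\le2e^{-2x^2/m}$. Hence $\mathbb EX^{2s}\le2\,s!\,(m/2)^s$. Using (3) with $c_0$ small,

$$\|\mathbb E_\nu\phi\phi^\top\|_F^2=\mathbb E\langle v(S),v(S')\rangle^{2s}\le\Big(\frac{30s}m\Big)^s\le\Big(\frac{600k}n\Big)^s\le\Big(\frac kn\Big)^{4k}\le K^{-4}.\qquad∎$$

### A.4 Theorem 2

**Theorem 2 (Lower bound, restated).** $\mathrm{Excess}\ge c\min\{1,\sqrt{K/(Tk)}\}$.

This also bounds $\mathrm{Gap}$ from below, since $\mathrm{Excess}\le2\,\mathrm{Gap}$.

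*Proof.* First suppose $T\ge K/k$, and put $\varepsilon=\sqrt{K/(Tk)}\le1$. By (3), $T^{-1/2}\le K^{-1/4}\varepsilon$.

Take $U=[n]$. With $\operatorname{sgn}0=0$, define

$$f_w(S)=\tfrac12\big(1-\operatorname{sgn}\langle w,\phi(S)\rangle\big),\qquad F(w,\Pi)=1-2\widehat R(f_w).$$

Complementation preserves $\mu$, so $R(f_w)=1/2$ for every $w$.

*Step 1: a direction that lowers the training risk.* Let $\bar\phi(\pi)=\frac1{n+1}\sum_j\phi(\pi[:j])$. Summing the bounds in Lemma 4(i) gives, for every central $j$,

$$c/k\le\langle\phi(\pi[:j]),\bar\phi(\pi)\rangle\le2/s\le1/k.$$

In particular, $\|\bar\phi(\pi)\|^2\le1/k$. Reversing $\pi$ negates $\bar\phi(\pi)$, so this random vector is symmetric. Set

$$\gamma=\frac1{100}\sqrt{\frac{Kk}T},\qquad y=\gamma\sum_{t=1}^T\bar\phi(\pi_t),\qquad\omega(y)=\Big(1-\frac{4\|y\|}{\sqrt K}\Big)_+.$$

Let $M(\Pi)=\mathbb E_wF(w+y,\Pi)$, where $w$ is standard Gaussian. Then $M$ is the average of $\psi(\langle y,\phi(S)\rangle)$ over the training prefixes $S$. Here $\psi(x)=\mathbb E\operatorname{sgn}(x+Z)$ with $Z\sim N(0,1)$, an odd increasing function.

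Fix a central $j$. Put $S=\pi_1[:j]$ and $y'=y-\gamma\bar\phi(\pi_1)$. Then $\langle y,\phi(S)\rangle=a+X$, where $a\ge c\gamma/k=c\varepsilon/100$ and $X=\langle y',\phi(S)\rangle$. Since $y'$ is symmetric and independent of $\pi_1$,

$$\mathbb E[\omega(y')\psi(a+X)]=\tfrac12\mathbb E\big[\omega(y')\big(\psi(X+a)-\psi(X-a)\big)\big].$$

The integrand on the right is nonnegative. It is at least a constant multiple of $\varepsilon$ when $|X|\le1$ and $\|y'\|\le\sqrt K/8$. We have $\mathbb E\|y'\|^2\le10^{-4}K$, and Lemma 4(ii) gives $\mathbb EX^2\le10^{-4}$. So this event has probability at least $1/2$.

Replacing $\omega(y')$ by $\omega(y)$ changes the expectation by at most $4\gamma/\sqrt{Kk}\le T^{-1/2}$. At least a third of all sizes are central. Averaging over $t$ and $j$, we find an absolute constant $c_1>0$ such that, for large $n$,

$$\mathbb E[\omega(y)M]\ge4c_1\varepsilon.$$

Call $\Pi$ *good* if $\|y\|^2\le K/16$ and $M\ge2c_1\varepsilon$. Since $\omega(y)M\le M\mathbf 1_{\rm good}+2c_1\varepsilon$, we get $\mathbb E[M\mathbf 1_{\rm good}]\ge2c_1\varepsilon$.

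*Step 2: a finite class.* Fix a good $\Pi$ and let $E=\{w:F(w,\Pi)\ge M/2\}$. Since $F\le1$, we have $\Pr[w+y\in E]\ge M/2\ge c_1\varepsilon$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives

$$\Pr[w\in E]\ge\Pr[w+y\in E]^2e^{-\|y\|^2}\ge c_1^2\varepsilon^2e^{-K/16}\ge e^{-K/8}.$$

The last step uses $\varepsilon^2\ge1/T\ge e^{-c_0K}$.

Draw $2^{K-2}$ independent standard Gaussian vectors and add their negatives. Let $F^*(\Pi)\ge0$ be the maximum of $F(\cdot,\Pi)$ over this set. For each good $\Pi$, the set meets $E$ with probability at least $1/2$. Hence some fixed set has $\mathbb E_\Pi F^*\ge c_1\varepsilon/2$.

Changing one permutation changes $F^*$ by at most $2/T$. By Efron–Stein, $\operatorname{Var}F^*\le2/T\le2\varepsilon^2/\sqrt K$. Chebyshev's inequality gives, for an absolute constant $c_2\in(0,1)$,

$$\Pr[F^*>c_2\varepsilon]\ge c_2.\tag{7}$$

If $T<K/k$, put $\varepsilon=1$ and use the set built for $\lceil K/k\rceil$ permutations. By Jensen's inequality, $\mathbb EF^*$ is nonincreasing in $T$, so it is at least a constant. Since $F^*\le1$, (7) holds here too, after decreasing $c_2$.

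*Step 3: excess risk.* Let $\mathcal F$ consist of these functions $f_w$ and the constant function $(1-c_2\varepsilon)/2$. On the event in (7), every empirical minimizer is one of the $f_w$. Its excess risk is then $c_2\varepsilon/2$. ∎

### A.5 Theorem 3

**Theorem 3 (Lower bound, restated).** *Some class of at most $2^K$ indicators, including zero, contains an exact fit of risk at least $c\varepsilon_*$ for every sequence of $T$ permutations.*

We construct random functions that differ on many subsets, but whose values on the training prefixes have a short approximate description.

**Lemma 5.** *There is an absolute constant $H_0\ge1$ with the following property. Let $G$ be a centered Gaussian vector indexed by a finite subset of $[0,60]$, with covariance $e^{-|x-x'|}$. Then some discrete function $Y$ of $G$ satisfies $\|Y-G\|_\infty\le1/20$ and $H(Y)\le H_0$.*

*Proof.* The vector $G$ is a restriction of the stationary Ornstein–Uhlenbeck process on $[0,60]$. By Kolmogorov's continuity theorem, the supremum norm and the $\frac14$-Hölder seminorm $\Lambda$ of that process have finite moments of all orders.

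Let $L$ be the least positive integer such that $G$ oscillates by at most $1/40$ on each of $L$ equal subintervals. Then $L\le1+C\Lambda^4$. On each subinterval containing an index, let $Y$ equal the first value of $G$, rounded to the nearest multiple of $1/20$.

Writing $L$ and the rounded values in signed unary gives a prefix-free code of length at most $CL(1+\|G\|_\infty)$. Its expected length is bounded by an absolute constant, and this bounds the entropy. ∎

**A rare region.** Let

$$\beta_r=\int_0^1p^r(1-p)^r\,dp=\frac1{(2r+1)\binom{2r}r}.$$

Then $\beta_0=1$ and $1/6\le\beta_{r+1}/\beta_r\le1/4$. Put $a_0=1/(300H_0)$, and let $r\ge0$ be the least integer with $T\beta_r(k+r)\le a_0K$. We claim that

$$r\le n/4,\qquad\beta_r\ge c\varepsilon_*.\tag{8}$$

This is clear if $r=0$. Otherwise $T\beta_{r-1}(k+r)>a_0K$. Since $\beta_{r-1}\le4^{1-r}$ and $k+r\le k2^r$, we get $2^r\le4Tk/(a_0K)$. This gives $r\le n/4$ by (2), and also $r\le C(k+\log(2+T/K))$. The claim follows because $\beta_r\ge a_0K/(6T(k+r))$.

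Choose disjoint sets $J_+,J_-\subseteq[n]$ of size $r$, and let $U$ be the rest of the pool. Define

$$\Omega=\{S:J_+\subseteq S,\ S\cap J_-=\emptyset\},\qquad\Omega^\circ=\{S\in\Omega:S\cap U\text{ is central in }U\}.$$

Then $\mu(\Omega)=\beta_r$. Given $S\in\Omega$, the mixing parameter $p$ has law $\mathrm{Beta}(r+1,r+1)$, so it lies in $[1/3,2/3]$ with probability at least $1/3$. For such $p$, Chebyshev's inequality shows that $S\cap U$ is central with probability at least $3/4$. Hence $\mu(\Omega^\circ)\ge\beta_r/4$. Let $\nu$ be $\mu$ conditioned on $\Omega^\circ$.

**Separated functions.** For a standard Gaussian $w$, put $G_w(S)=\langle w,\phi(S\cap U)\rangle$ on $\Omega^\circ$, and $G_w=0$ elsewhere. Let $\sigma_w$ be $G_w$ clipped to $[-1,1]$. For independent $w,w'$, define

$$\mathcal B(w,w')=\{S:|\sigma_w(S)-\sigma_{w'}(S)|>1/5\}.$$

By Lemma 4(ii), $\Psi=\mathbb E_\nu|\sigma_w-\sigma_{w'}|$ is a $(\sqrt2/K)$-Lipschitz function of $(w,w')$. Since $|x|\ge x^2/2$ on $[-2,2]$, its mean is at least $\mathbb E\min\{1,Z^2\}>1/2$. Also $\Psi\le1/5+2\nu(\mathcal B)$. Gaussian concentration gives

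$$\Pr\big[\nu(\mathcal B(w,w'))<1/10\big]\le\Pr[\Psi<2/5]\le e^{-K^2/400}.\tag{9}$$

**Short descriptions.** The prefixes of one permutation that lie in $\Omega^\circ$ are consecutive. Split them into as few *runs* as possible, each of at most $\lceil n/k\rceil$ consecutive prefixes. Let $N_{\rm run}$ be the total number of runs over the $T$ permutations.

A uniform permutation meets $\Omega$ exactly when all of $J_+$ precedes all of $J_-$, which has probability $(2r+1)\beta_r$. Its expected number of prefixes in $\Omega$ is $(n+1)\beta_r$. Therefore

$$H_0\,\mathbb EN_{\rm run}\le H_0T\beta_r(2r+1+2k)\le K/100.\tag{10}$$

By symmetry, (10) also holds when $\Pi$ is fixed and $(J_+,J_-)$ is uniformly random.

By Lemma 4(i), the values of $G_w$ on a run have the form required by Lemma 5. Indeed, the times $s\vartheta_j$ span at most $10k\cdot(3/|U|)\cdot(n/k)\le60$. Applying that lemma to each run gives a description $Y(w)$ of $G_w$ on all training prefixes, accurate to $1/20$. For fixed $\Pi$ and $J_\pm$, subadditivity of entropy gives

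$$H(Y(w))\le H_0N_{\rm run}.\tag{11}$$

*Proof of the lower bound.* Fix any $\Pi$, and draw $J_\pm,w,w'$ at random. By (10) and (11), we have $H(Y(w))\le K/50$ with probability at least $1/2$ over $J_\pm$. For such $J_\pm$, Jensen's inequality gives

$$\Pr[Y(w)=Y(w')]\ge e^{-H(Y(w))}\ge e^{-K/50}.$$

When the two descriptions agree, $|\sigma_w-\sigma_{w'}|\le1/10$ on every training prefix. Combining this with (9), the family $\mathcal B(w,w')$ avoids all training prefixes and has $\mu$-measure at least $\beta_r/40$ with probability at least

$$\tfrac12e^{-K/50}-e^{-K^2/400}\ge e^{-K/8}.$$

Draw $2^K-1$ independent families in this way. The probability that none works for a given $\Pi$ is at most $\exp(-e^{K/2})$. There are at most $\exp(Tn^2)$ sequences $\Pi$, and $Tn^2<e^{K/2}$ by (2). Hence some choice of families works for all sequences at once. Take their indicators and the zero function, and apply (8). ∎

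### A.6 Theorem 4

**Theorem 4 (Lower bounds, restated).** *For suitable strongly convex families and $\tau=c/n$, every learner has worst-case failure probability at least $c'\varepsilon_*$ with $\tau$-accurate labels, and at least $c'\min\{1,K/(T\log(2T))\}$ with exact labels.*

We first show that strongly convex training can realize any bounded set function at scale $1/n$. Take $z_i=e_i\in[0,1]^n$, and write $\theta_S=\mathbf 1_S/(2|S|)$ for nonempty $S$.

**Lemma 6.** *There is an absolute constant $b>0$ such that, for every $\sigma:2^{[n]}\to[-1,1]$, some loss with the properties in Theorem 4 gives*

$$\mathcal A(S)=\theta_S+\frac b{8n}\sigma(S)e_1\qquad\text{for all }S\ne\emptyset.$$

*Proof.* Fix a smooth function $\xi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Let $\zeta(u)=b\,u_1\xi(\|u\|^2)$. For a small absolute constant $b<1/2$, we have $\|\nabla^2\zeta\|_{\rm op}\le1/2$ in every dimension. With $\rho=1/(4n)$, put

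$$\ell(\theta;z)=\tfrac12\|\theta-z\|^2-\rho^2\sum_{S\ne\emptyset}\sigma(S)\,\zeta\Big(\frac{\theta-\theta_S}\rho\Big).$$

Distinct centers $\theta_S$ are at least $2\rho$ apart, so the summands have disjoint supports. The Hessian therefore lies between $\frac12I$ and $\frac32I$, and $\partial_z\nabla_\theta\ell=-I$.

Within distance $\rho/2$ of $\theta_S$, the gradient of the objective in (1) is $2(\theta-\theta_S)-b\rho\,\sigma(S)e_1$. It vanishes at the stated point, which is thus the unique minimizer. ∎

Set $\tau=b/(160n)$. This corresponds to accuracy $1/20$ in $\sigma$.

*Proof of (a).* Use the construction of Section A.5 with fixed $J_\pm$ and random $\Pi$. Draw independent standard Gaussian vectors $w_1,\dots,w_{2^K}$ and an independent uniform index $\iota$. Let $\mathcal A_i$ realize $\sigma_{w_i}$ through Lemma 6, and let the target be $\mathcal A_\iota$.

On training prefixes in $\Omega^\circ$, the solver reports the vector in Lemma 6 with $\sigma_{w_\iota}$ replaced by the clipped value of $Y=Y(w_\iota)$. Elsewhere it reports the exact answer, which does not depend on $\iota$. These labels are $\tau$-accurate, and they are determined by $(\Pi,Y)$.

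The vector $w_\iota$ is standard Gaussian and independent of $\Pi$. By (10) and (11),

$$H(Y\mid\Pi,w_1,\dots,w_{2^K})\le H(Y\mid\Pi)\le K/100.$$

By Markov's inequality, and by (9) with a union bound over at most $4^K$ pairs, we can fix the vectors $w_i$ so that

$$H(Y\mid\Pi)\le K/50\qquad\text{and}\qquad\nu(\mathcal B(w_i,w_{i'}))\ge1/10\ \text{ for all }i\ne i'.$$

On $\mathcal B(w_i,w_{i'})$, the maps $\mathcal A_i$ and $\mathcal A_{i'}$ differ by more than $4\tau$. So for any map $\widehat{\mathcal A}$, at most one index $i$ satisfies $\nu(\|\widehat{\mathcal A}-\mathcal A_i\|>2\tau)<1/20$.

By Fano's inequality, any procedure recovers $\iota$ from $(\Pi,Y)$ with probability at most $(K/50+\log2)/(K\log2)\le1/2$. The learner's failure probability, averaged over $\iota$, is therefore at least

$$\frac12\cdot\frac1{20}\cdot\mu(\Omega^\circ)\ge\frac{\beta_r}{160}\ge c'\varepsilon_*.\qquad∎$$

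*Proof of (b).* Let $m=4\lceil\log_2(4T)\rceil$, which is at most $n$ by (2). For each $j\in[m/4,3m/4]$ we have $\binom mj\ge4T$. Split the $j$-subsets of $[m]$ into $4T$ groups whose sizes differ by at most one. Each group holds a fraction between $1/(8T)$ and $1/(2T)$ of these subsets.

A *cell* consists of all $S\subseteq[n]$ for which $S\cap[m]$ lies in a given group. There are at least $2Tm$ disjoint cells. Each has $\mu$-measure at least $1/(8T(m+1))$. A uniform permutation meets a given cell with probability at most $1/(2T)$, so all $T$ permutations miss it with probability at least $1/2$.

Select $\min\{K,2Tm\}$ cells. Let $\sigma$ equal an independent fair bit on each selected cell and zero elsewhere, and apply Lemma 6. The bit of a missed cell is independent of all the labels, and its two values give outputs $20\tau$ apart. The average failure probability is thus at least

$$\frac14\cdot\frac{\min\{K,2Tm\}}{8T(m+1)}\ge c'\min\Big\{1,\frac K{T\log(2T)}\Big\}.\qquad∎$$

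### A.7 Corollary 5

Put $x=k+\log(1/\varepsilon)$. Both values of $T$ below satisfy (2) when $n$ is large.

For the upper bound, take $T=\lceil C_1K/(\varepsilon x)\rceil$ with $C_1$ a large constant. Then $k+\log(2+T/K)\ge x-\log x\ge x/2$, so Theorem 3 gives $\mathrm{Fit}<\varepsilon$. Applied to the indicators of the given families, this shows that some sequence of $T$ permutations meets them all.

For the lower bound, take $T=\lfloor c_3K/(\varepsilon x)\rfloor$ with $c_3$ a small constant. Then $k+\log(2+T/K)\le3x$, so $\varepsilon_*\ge\min\{1,\varepsilon/(3c_3)\}$. Take the class from Theorem 3 and keep its families of measure at least $\varepsilon$. When $c_3$ and $\varepsilon$ are small enough, every sequence of $T$ permutations misses one of them. ∎
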